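\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Convergence of Bilevel Coreset Selection via a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Bilevel coreset selection} grows a weighted data summary one point at a time. For convex $L$-smooth objectives, Borsos, Mutn\'y and Krause state that the error after $t$ steps is at most $(8L+4\epsilon_1)/(t+3)$, where $\epsilon_1$ is the initial error. However, this statement omits the scale of the weights and is false without a normalization. In this work, we prove the bound $(2LR^2+4\epsilon_1)/(t+3)$, where $R$ is the total weight of any minimizer. The proof is \emph{one chain of four inequalities followed by a telescoping sum}, and it needs no lemmas. It gives the stated bound whenever $R\le 2$, and we show that this range cannot be enlarged.
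\end{abstract}

\section{Introduction}

Many learning systems can keep only a small part of their data. Borsos, Mutn\'y and Krause \cite{borsos2020} choose this part, the \emph{coreset}, by greedily minimizing an objective $G$ over sparse nonnegative weights. Their Theorem~1, repeated as Theorem~3 of \cite{borsos2021}, asserts that for convex and $L$-smooth $G$ the suboptimality $\epsilon_t$ after $t$ steps satisfies
\begin{equation}\label{eq:stated}
\epsilon_t\le \frac{8L+4\epsilon_1}{t+3}.
\end{equation}
In place of a proof they refer to Theorem~2 of \cite{locatello2017}. For standard basis atoms and exact selection, and after a shift of the index, that theorem gives $(8L\rho^2+4\epsilon_1)/(t+3)$, where $\rho$ bounds the $\ell_1$-norms of the solution \emph{and of all iterates}. Thus \eqref{eq:stated} carries the unstated normalization $\rho=1$.

\paragraph{Contributions.} We give a short, self-contained proof of a stronger bound, in which $8L\rho^2$ is replaced by $2LR^2$ and $R\le\rho$ is the $\ell_1$-norm of any one minimizer (Theorem~\ref{thm:main}). Nothing is assumed about the size of the iterates. The remainder of the paper shows that this is the full valid form of the guarantee. A quadratic objective refutes \eqref{eq:stated} as printed (Section~\ref{sec:warmup}), and there is a counterexample for every $R>2$ (Proposition~\ref{prop:sharp}).

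\section{Related Work}

\paragraph{Fully Corrective Greedy Selection.} The simplest earlier analysis we know is that of Shalev-Shwartz, Srebro and Zhang \cite{ssz2010}, who obtain the rate $2LR^2/t$ for weights of arbitrary sign. It was extended to matrices in \cite{sgs2011} and to nonnegative weights in \cite{yuan2012}; see \cite{temlyakov2012} for Banach spaces. That analysis rests on two lemmas. The first assumes a positive gap, separates the selected coordinates from the others and optimizes a step size, which gives $\epsilon_{t+1}\le\epsilon_t-\epsilon_t^2/(2LR^2)$. The second solves this nonlinear recurrence. Our four inequalities are the nonnegative counterparts of those inside the first lemma. By fixing the step in advance and using optimality along a single ray, we dispense with the sign assumption, the splitting of coordinates, the step-size optimization and the whole second lemma.

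\paragraph{Optimization over Cones.} The theorem of \cite{locatello2017} also covers inexact selection and non-corrective updates, which we do not need, and its constant depends on the iterates. The observation that optimality along the ray through the iterate is enough underlies the rescaled greedy algorithm \cite{gao2015} and conic descent \cite{duchi2020}, and we take it from there. Conic descent has the rate $2LR^2/t$ on general cones. Li and Giannakis \cite{li2023} prove this rate for a momentum variant, using weights $2/(t+2)$ and atoms scaled by the norm of the solution. We scale the atoms in the same way, but do not need their auxiliary sequence of lower bounds.

\paragraph{Frank--Wolfe.} The step $2/(t+1)$ and summation with quadratic weights are standard in the analysis of the Frank--Wolfe algorithm \cite{frank1956,jaggi2013,freund2016}. We therefore claim neither the rate nor the individual ingredients as new. The simplification lies in how they are combined. We have not seen the counterexamples to \eqref{eq:stated} or Proposition~\ref{prop:sharp} elsewhere.

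\section{Convergence via a Telescoping Sum}

We first recall the algorithm and show by example why the scale of the weights must enter the bound. We then prove the guarantee.

\subsection{Background: Coreset Selection}

A coreset of $n$ data points is encoded by a sparse vector $w\in\reals^n_+$. In \cite{borsos2020}, its cost $G(w)$ is the loss on the full data of the model trained with weights $w$. The theorem assumes only that $G:\reals^n_+\to\reals$ is differentiable, convex and $L$-smooth, so that
\begin{equation}\label{eq:assumptions}
0\;\le\; G(w')-G(w)-\nabla G(w)^\top(w'-w)\;\le\;\tfrac L2\norm{w'-w}_2^2
\qquad\text{for all }w,w'\in\reals^n_+.
\end{equation}
We write $e_k$ for the standard basis vectors and $\nabla_kG$ for the partial derivatives. Algorithm~\ref{alg:selection} restates the selection procedure, and we put $\epsilon_t=G(w_t)-\inf_{\reals^n_+}G$.

\begin{algorithm}[h]
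\caption{Coreset selection of \cite{borsos2020}}
\label{alg:selection}
\begin{algorithmic}
\STATE Start from any singleton $S_1\subseteq[n]$.
\FOR{$t=1,2,\dots$}
\STATE \emph{Correction:} let $w_t$ minimize $G$ over $\{w\in\reals^n_+:\supp(w)\subseteq S_t\}$.
\STATE \emph{Selection:} pick $k_t\in\argmin_{k\in[n]}\nabla_kG(w_t)$ and set $S_{t+1}=S_t\cup\{k_t\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In \cite{borsos2020}, the correction step asks for a local minimum with support $S_t$. By convexity and continuity, such a point is a minimizer in the sense above. As there, the procedure presupposes that these minimizers exist, and it is stopped at the desired coreset size.

\subsection{Warm-up: A Quadratic Objective, and the Role of Scale}\label{sec:warmup}

Let $G(w)=\frac12\sum_{i=1}^{23}(w_i-1)^2$, which is convex and $1$-smooth with minimum $0$. From any start, each step sets one more weight to $1$, so $\epsilon_t=(23-t)/2$ for $t\le23$. In particular,
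\[
\epsilon_2=10.5\;>\;10.4=\frac{8+4\epsilon_1}{5},
\]
and \eqref{eq:stated} fails. Convexity and smoothness alone are therefore not sufficient.

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
Suppose $G$ satisfies \eqref{eq:assumptions}. Fix any $u\in\reals^n_+$ and let $R=\norm{u}_1$. Every run of Algorithm~\ref{alg:selection} satisfies
\begin{equation}\label{eq:rate}
G(w_t)-G(u)\le\frac{2LR^2}{t}\qquad\text{for }t\ge2.
\end{equation}
If $u$ minimizes $G$, then
\begin{equation}\label{eq:corrected}
\epsilon_t\le\frac{2LR^2+4\epsilon_1}{t+3}\qquad\text{for }t\ge1.
\end{equation}
In particular, \eqref{eq:stated} holds whenever some minimizer has total weight at most $2$.
\end{theorem}

\begin{proof}
The function $c\mapsto G(cw_t)$ on $(0,\infty)$ is minimized at $c=1$, so $\nabla G(w_t)^\top w_t=0$. Since $u\ge0$, the selection rule then gives $R\,\nabla_{k_t}G(w_t)\le\nabla G(w_t)^\top u=\nabla G(w_t)^\top(u-w_t)$. Hence, for every $\gamma\ge0$,
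\begin{align*}
G(w_{t+1})
&\le G(w_t+\gamma R\,e_{k_t}) &&\text{(correction)}\\
&\le G(w_t)+\gamma R\,\nabla_{k_t}G(w_t)+\tfrac12\gamma^2LR^2 &&\text{(smoothness)}\\
&\le G(w_t)+\gamma\,\nabla G(w_t)^\top(u-w_t)+\tfrac12\gamma^2LR^2 &&\text{(selection)}\\
&\le G(w_t)+\gamma\,\bigl(G(u)-G(w_t)\bigr)+\tfrac12\gamma^2LR^2 &&\text{(convexity).}
\end{align*}
Put $\Delta_t=G(w_t)-G(u)$ and $\gamma=2/(t+1)$. Subtracting $G(u)$ and multiplying by $t(t+1)$ gives
\[
t(t+1)\,\Delta_{t+1}\le(t-1)t\,\Delta_t+2LR^2 .
\]
This telescopes to $(t-1)t\,\Delta_t\le2LR^2(t-1)$, which is \eqref{eq:rate}.

If $u$ is a minimizer, then $(t-1)\epsilon_t\le2LR^2$ for all $t\ge1$. The choice $\gamma=0$ shows that $4\epsilon_t\le4\epsilon_1$. Adding these two inequalities gives \eqref{eq:corrected}.
\end{proof}

\paragraph{Tightness.} The short proof loses nothing in the leading constant. The following proposition is proved in Appendix~\ref{app:sharp}.

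\begin{proposition}\label{prop:sharp}
Let $R>0$ and $q\in(0,1)$, and let $N$ be sufficiently large in terms of $q$. For every $T\ge1$ there exist a convex $1$-smooth function $G$ on $\reals_+^{T+2}$, with a minimizer of total weight $R$, and a run of Algorithm~\ref{alg:selection} such that
\[
\epsilon_t=\frac{2q^6R^2}{t+N}\qquad\text{for }1\le t\le T.
\]
\end{proposition}

Let $T\to\infty$, then $N\to\infty$, then $q\to1$. Both $T\epsilon_T$ and $(T+3)\epsilon_T-4\epsilon_1$ tend to $2R^2$. Thus the factor $2$ cannot be lowered in \eqref{eq:rate} or in \eqref{eq:corrected}. Moreover, \eqref{eq:stated} holds for all convex $L$-smooth objectives with a minimizer of total weight $R$ \emph{if and only if} $R\le2$.

\subsection{Relation to Scale-Invariant Objectives}

If the inner problem of \cite{borsos2020} is unregularized and has a unique solution, then $G(cw)=G(w)$ for all $c>0$. Such a function is constant if it is continuous at the origin, so in this case it is natural to assume \eqref{eq:assumptions} only on the probability simplex. The bound \eqref{eq:stated} then holds exactly as printed.

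To see this, rescale $u$ and every $w_t$ to total weight $1$, which changes neither the values of $G$ nor the selected indices. In the proof above, use the trial point $w_t+\gamma(e_{k_t}-w_t)$ with $0\le\gamma\le1$. It lies in the simplex, and $\norm{e_{k_t}-w_t}_2^2\le2$, so
\[
G(w_{t+1})\le G(w_t)+\gamma\,\nabla G(w_t)^\top(e_{k_t}-w_t)+\gamma^2L
\le G(w_t)+\gamma\bigl(G(u)-G(w_t)\bigr)+\gamma^2L.
\]
This is the classical Frank--Wolfe inequality. The same summation, with $2$ in place of $R^2$, yields $\epsilon_t\le(4L+4\epsilon_1)/(t+3)$.

\paragraph{Limitations.} Theorem~\ref{thm:main} requires convexity, as does the original statement, so it gives no guarantee for neural networks. It also requires the correction step to have a solution. This can fail for Bayesian V-experimental design, the convex example in \cite{borsos2020}. Appendix~\ref{app:design} shows that the proof covers that objective with an inexact correction.

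\section{Conclusion}

We proved the convergence guarantee for bilevel coreset selection by comparing each iterate with one trial point and summing the resulting inequalities. The bound involves the total weight of a minimizer and not that of the iterates. Its leading constant is optimal, which identifies $R\le2$ as the exact range of validity of the originally stated inequality.

\section*{Broader Impact}

This work is theoretical. Anyone who uses the guarantee to choose a coreset size should include the factor $R^2$, since omitting it can understate the number of points needed.

\newpage
\appendix
\begin{center}
\large\textbf{Supplementary Material}
\end{center}

\section{Tightness of the Guarantee}\label{app:sharp}

We construct an objective whose minimizer lies on one coordinate axis, and whose partial derivative along that axis is always slightly too shallow to be selected. We use Corollary~1 of \cite{taylor2017}. It states that, for finitely many triples $(z_i,p_i,a_i)\in\reals^n\times\reals^n\times\reals$, there is a convex function $G:\reals^n\to\reals$ with $1$-Lipschitz gradient, $G(z_i)=a_i$ and $\nabla G(z_i)=p_i$ if and only if
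\begin{equation}\label{eq:interpolation}
D_{ij}:=a_i-a_j-p_j^\top(z_i-z_j)\;\ge\;\tfrac12\norm{p_i-p_j}_2^2\qquad\text{for all }i,j.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $B=1+1/(1-q^2)$, $N\ge B/(1-q)$ and $r=q^2R$. Index the coordinates by $0,\dots,T+1$. For $1\le t\le T$, set
\[
g_t=\frac{2q^2r}{t+N},\qquad v_t=q\,e_0+\sum_{j=t+1}^{T+1}q^{\,j-t-1}e_j,
\]
and define
\[
(z_0,p_0,a_0)=(R\,e_0,\;0,\;0),\qquad
(z_t,p_t,a_t)=\bigl(2r(e_1+\dots+e_t),\;-g_tv_t,\;rg_t\bigr).
\]

We first bound the right-hand sides of \eqref{eq:interpolation}. Since $\norm{v_t}_2^2\le B$ and $g_t\le2r/N$, we have $g_t\norm{v_t}_2^2\le2(1-q)r$, and therefore
\begin{equation}\label{eq:gradient-norm}
\tfrac12\norm{p_t}_2^2\le(1-q)\,a_t.
\end{equation}
For $1\le s<t\le T$ and $d=t-s$, summing separately over the coordinates $s<j\le t$ and $j>t$ gives
\[
\norm{v_s-v_t}_2^2\le\frac{(1-q^{2d})+(1-q^d)^2}{1-q^2}=\frac{2(1-q^d)}{1-q^2}\le\frac{2d}{1+q}\le\frac dq .
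\]
Using $d\,g_sg_t=2q^2r\,(g_s-g_t)$, we obtain
\begin{align}
\norm{p_s-p_t}_2^2
&=g_sg_t\norm{v_s-v_t}_2^2+(g_s-g_t)\bigl(g_s\norm{v_s}_2^2-g_t\norm{v_t}_2^2\bigr)\notag\\
&\le(g_s-g_t)\bigl(2qr+2(1-q)r\bigr)=2(a_s-a_t).\label{eq:gradient-difference}
\end{align}

We now turn to the left-hand sides. The vector $v_t$ vanishes on the coordinates $1,\dots,t$, and $v_s^\top(z_t-z_s)\ge2r$. Hence
\begin{align*}
D_{st}&=a_s-a_t, & D_{ts}&\ge a_t-a_s+2rg_s=a_s+a_t,\\
D_{t0}&=a_t, & D_{0t}&=qRg_t-a_t=(1-q)\,a_t/q .
\end{align*}
Together with \eqref{eq:gradient-norm} and \eqref{eq:gradient-difference}, this verifies \eqref{eq:interpolation} for all pairs.

Let $G$ be an interpolating function. Since $p_0=0$, the point $R\,e_0$ is a minimizer, with value $0$. The gradient at $z_t$ vanishes on $\{1,\dots,t\}$, so $z_t$ solves the correction step for $S_t=\{1,\dots,t\}$. The unique smallest entry of that gradient has index $t+1$. Thus $w_t=z_t$ is a run of Algorithm~\ref{alg:selection} from $S_1=\{1\}$, and $\epsilon_t=a_t=2q^6R^2/(t+N)$.
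\end{proof}

\section{Application to Experimental Design}\label{app:design}

Let $s,\lambda,\sigma>0$, and let $x_1,\dots,x_n$ satisfy $\norm{x_i}_2\le s$. The Bayesian V-experimental design objective of \cite{borsos2020} is
\begin{equation}\label{eq:design}
G(w)=\frac1{2n}\sum_{i=1}^nx_i^\top M(w)^{-1}x_i,\qquad
M(w)=\lambda I+\frac1{\sigma^2}\sum_{i=1}^nw_ix_ix_i^\top .
\end{equation}
The scale of the weights matters here as well. Take $n=40$, $x_i=e_i$ and $\lambda=\sigma=1$. Then $G(w)=\frac1{80}\sum_i(1+w_i)^{-1}$ is $\frac1{40}$-smooth, with values in $(0,\frac12]$ and infimum $0$. The right-hand side of \eqref{eq:stated} at $t=2$ is at most $0.44$, whereas every $w$ with at most two nonzero entries has $G(w)\ge0.475$. In this example the correction step has no solution, because $G$ decreases strictly in every weight. The guarantee \eqref{eq:rate} nevertheless holds for any correction that is at least as good as one coordinate gradient step.

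\begin{proposition}
Let $G$ be given by \eqref{eq:design}, and let $L=s^6/(\lambda^3\sigma^4)$. Suppose that $w_1,w_2,\ldots\in\reals^n_+$ satisfy $G(w_{t+1})\le G(w_t+h_te_{k_t})$, where $k_t\in\argmin_k\nabla_kG(w_t)$ and $h_t=-\nabla_{k_t}G(w_t)/L$. Then \eqref{eq:rate} holds for every $u\in\reals^n_+$.
\end{proposition}

\begin{proof}
Each term $x_i^\top M(w)^{-1}x_i=\max_z\bigl(2x_i^\top z-z^\top M(w)z\bigr)$ is a maximum of affine functions of $w$, so $G$ is convex. For $h\ge0$, the Sherman--Morrison formula gives $G(w+he_k)=G(w)-ha/(1+hb)$, where
\[
0\le a=\frac1{2n\sigma^2}\sum_{i=1}^n\bigl(x_i^\top M(w)^{-1}x_k\bigr)^2\le\frac{s^4}{2\lambda^2\sigma^2},
\qquad
0\le b=\frac{x_k^\top M(w)^{-1}x_k}{\sigma^2}\le\frac{s^2}{\lambda\sigma^2}.
\]
Hence $\nabla_kG(w)=-a\le0$, and
\[
G(w+he_k)\le G(w)-ha+h^2ab\le G(w)+h\,\nabla_kG(w)+\tfrac L2h^2 .
\]
For $w=w_t$ and $k=k_t$, the last expression is minimized at $h=h_t\ge0$. So $G(w_{t+1})$ is at most its value at $h=\gamma R$, which is the second line of the chain in the proof of Theorem~\ref{thm:main}. The third line needs only $\nabla G(w_t)^\top w_t\le0$, which holds because no partial derivative is positive. The rest of the proof is unchanged.
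\end{proof}

Since only smoothness along coordinates is used, this value of $L$ is smaller by a factor of $n$ than the constant derived from the Hessian in \cite{borsos2020}.

\end{document}
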